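\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qk}{Q^{\times k\ast}}
\newcommand{\Vk}{V^{\times k\ast}}

\title{A Short Proof of Advantage Amplification\\ in Slowly Evolving Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an environment evolves slowly, the Q-values of different actions can be too
close for a learner to separate. Mladenov, Meshi, Ooi, Schuurmans and Boutilier
proved that repeating each action $k$ times amplifies these differences at a
bounded cost in value. We give a short proof of their theorem. One use of the
Bellman equation shows that the aggregated Q-function is uniformly close to the
original one with its advantages rescaled. Maximizing over actions gives the
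bound on lost value, and subtracting gives amplification. Both bounds improve,
and the hypothesis that the advantage is already large is no longer needed. A
separate argument proves their switching-cost guarantees for any finite number
of actions.
\end{abstract}

\section{Introduction}

A single recommendation does little to change a user's long-term satisfaction.
For \emph{reinforcement learning (RL)} in recommender systems, this means that
the \emph{advantage} of the best action may be smaller than the error made in
estimating it. Mladenov et al.~\cite{mladenov} address this with \emph{action
aggregation}, in which each action is held for $k$ steps. Their main result, the
\emph{advantage amplification} theorem \cite[Thm.~2]{mladenov}, says that in a
smooth environment aggregation multiplies the advantage by at least
$1+\gamma+\dots+\gamma^{k-1}$, up to an additive error.

Their proof has five stages. It first derives an infinite-horizon identity
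comparing two policies. Second, it specializes the identity to states whose
optimal action persists for $k$ steps. Third, it analyzes an intermediate
decision process that aggregates only at states of large advantage. Fourth, it
bounds the regret of aggregating everywhere, through a comparison policy and a
case analysis. Finally, it transfers the bound from the intermediate process to
the aggregated one.

We instead write down an explicit approximation to the aggregated Q-function and
substitute it into the Bellman equation. Its worst-case error $\eta$ satisfies
one inequality of the form $\eta\le c+\gamma^k\eta$, and solving for $\eta$
finishes the work. There is no persistence argument, intermediate process,
comparison policy or case analysis, and the regret bound comes out as a
by-product.

We motivate the approximation with an example (Sec.~\ref{sec:example}), fix the
model (Sec.~\ref{sec:problem}), and state the results for aggregation
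(Sec.~\ref{sec:agg}) and switching costs (Sec.~\ref{sec:switch}). Theorems are
numbered as in \cite{mladenov}. The whole proof of the main theorem is in
Appendix~\ref{app:agg} and relies only on Sec.~\ref{sec:problem}.

\section{Frozen Satisfaction: An Illustrative Example}
\label{sec:example}

Suppose a user's satisfaction never changes, so that item $a$ always earns reward
$r_a$. With $r^\ast=\max_a r_a$, the optimal value is $V^\ast=r^\ast/(1-\gamma)$,
and recommending $a$ once forfeits $A(a)=r^\ast-r_a$. Recommending it $k$ times
and then acting optimally is worth exactly
\[
V^\ast-(1+\gamma+\dots+\gamma^{k-1})\,A(a).
\]
This expression makes sense in any Markov decision process (MDP), and its maximum
over actions is always $V^\ast$. It will be our approximation.

\section{Problem Statement}
\label{sec:problem}

As in \cite{mladenov}, we work in the belief-state MDP of a partially observable
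problem, though any MDP will do. It has states $\fb$, finitely many actions,
bounded rewards $R$ and discount $\gamma\in[0,1)$. Its optimal values are the
bounded solution of
\begin{equation}
\label{eq:bellman}
Q^\ast(\fb,a)=R(\fb,a)+\gamma\,\E[V^\ast(\fb')\mid \fb,a],
\qquad V^\ast(\fb)=\max_a Q^\ast(\fb,a).
\end{equation}
The \emph{advantage function} is $A(\fb,a)=V^\ast(\fb)-Q^\ast(\fb,a)$, so
$\min_a A(\fb,a)=0$. If $a^\ast$ is optimal at $\fb$, the \emph{advantage of
$\fb$} is $A(\fb)=\min_{a\ne a^\ast}A(\fb,a)$. For real $x\ge0$ we write
\[
S_x=\frac{1-\gamma^x}{1-\gamma}.
\]

In the \emph{$k$-aggregate} problem, each chosen action is executed $k\ge1$ times.
Its optimal values are the bounded solution of
\begin{equation}
\label{eq:bellmank}
\Qk(\fb,a)=\E\Big[\sum_{i=0}^{k-1}\gamma^iR(\fb_i,a)+\gamma^k\Vk(\fb_k)\Big],
\qquad \Vk(\fb)=\max_a\Qk(\fb,a),
\end{equation}
where $\fb=\fb_0,\fb_1,\dots,\fb_k$ are the states visited while repeating $a$.

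The MDP is \emph{$L$-smooth} if $|Q^\ast(\fb,a)-Q^\ast(\fb',a)|\le L$ for every
possible transition $\fb\to\fb'$ and every action $a$. Since
$|\max f-\max g|\le\max|f-g|$, the value $V^\ast$ then also moves by at most $L$
per step. Along any trajectory, therefore,
\begin{equation}
\label{eq:drift}
|A(\fb_i,a)-A(\fb_0,a)|\le 2iL .
\end{equation}
This is the notion of smoothness used in the proofs of \cite{mladenov}, which
bound the drift of both the executed action and its competitors. The definition
printed there can be read as constraining only the executed action. Under that
reading the amplification theorem is false (Appendix~\ref{app:smooth}).

\section{Advantage Amplification}

We treat aggregation first. Nothing in its analysis depends on the subsequent
treatment of switching costs.

\subsection{Temporal Abstraction: Action Aggregation}
\label{sec:agg}

The formula of Sec.~\ref{sec:example} remains accurate when the state moves slowly.

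\begin{lemma}
\label{lem:main}
In an $L$-smooth MDP, for all $\fb$ and $a$,
\[
\big|\Qk(\fb,a)-\big(V^\ast(\fb)-S_kA(\fb,a)\big)\big|\le\frac{(k-1)L}{1-\gamma}.
\]
\end{lemma}

Maximizing over $a$ bounds the regret of aggregation. The bound in
\cite{mladenov} is $2kL/(1-\gamma)$.

\begin{theorem}
\label{thm:regret}
In an $L$-smooth MDP, $|V^\ast(\fb)-\Vk(\fb)|\le\frac{(k-1)L}{1-\gamma}$ for all $\fb$.
\end{theorem}

Subtracting two instances of the lemma gives the main theorem.

\begin{theorem}
\label{thm:main}
In an $L$-smooth MDP, let $\fb$ be any state, let $a^\ast$ maximize
$Q^\ast(\fb,\cdot)$, and let $a'\ne a^\ast$. Then
\begin{align}
\Qk(\fb,a^\ast)-\Qk(\fb,a')
&\ge A(\fb)\frac{1-\gamma^k}{1-\gamma}-\frac{2(k-1)L}{1-\gamma}
\label{eq:new}\\
&\ge A(\fb)\frac{1-\gamma^k}{1-\gamma}
 -2L\frac{\gamma-(1+k-\gamma k)\gamma^{k+1}}{(1-\gamma)^2}-\frac{2kL}{1-\gamma}.
\label{eq:old}
\end{align}
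\end{theorem}

Theorem~2 of \cite{mladenov} is the bound~\eqref{eq:old} under the additional
hypothesis $A(\fb)\ge2kL$.

\subsection{Temporal Regularization: Switching Cost}
\label{sec:switch}

The second mechanism of \cite{mladenov} subtracts a penalty $T$ from the reward
whenever the action changes. Let $V_T(\fb,p)$ and $Q_T(\fb,p,a)$ be the optimal
values of this problem, penalties included, when the previous action is $p$.
Assume $0<\gamma<1$ and $L,T>0$, and let $\kappa>0$ solve
\begin{equation}
\label{eq:kappa}
T=2L\,F(\kappa),\qquad F(x)=\frac{\gamma\,(S_x-x\gamma^x)}{1-\gamma}.
\end{equation}
As $F$ increases from $0$ to $\gamma/(1-\gamma)^2$, this root exists exactly when
$T<2\gamma L/(1-\gamma)^2$. It is the $\kappa$ that \cite{mladenov} expresses
through the Lambert $W$-function, taken on the branch that makes it positive.

\begin{theorem}
\label{thm:switchregret}
In an $L$-smooth MDP, $V^\ast(\fb)-V_T(\fb,p)<\frac{2\kappa L}{1-\gamma}$ for all
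$\fb$ and $p$.
\end{theorem}

Refunding the penalties only increases a policy's return, so this also bounds the
regret of the optimal switching-cost policy in the original rewards. The proof
holds an action until $A(\fb,a)$ exceeds $2\kappa L$. After each switch this
quantity needs time to climb back, and the savings made meanwhile pay for the
switch. The same policy gives amplification.

\begin{theorem}
\label{thm:switchamp}
In an $L$-smooth MDP, suppose that $A(\fb)\ge(1+\frac1{1-\gamma})2\kappa L$, and
let $a^\ast$ maximize $Q^\ast(\fb,\cdot)$. Then
$Q_T(\fb,p,a^\ast)-Q_T(\fb,p,a')\ge2T$ for every $p$ and every $a'\ne a^\ast$.
\end{theorem}

The analysis of switching costs in \cite{mladenov} is for two actions. The proofs
in Appendix~\ref{app:switch} need no such restriction.

\section{Related Work}

The model and the original forms of all four theorems are due to Mladenov et
al.~\cite{mladenov}, and theirs is the only earlier proof of the amplification
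theorem that we know. We keep two of its ingredients. One is the drift
bound~\eqref{eq:drift}. The other is the telescoping of rewards against $V^\ast$,
which our main proof needs only over $k$ steps. That device also underlies
potential-based reward shaping \cite{ng} and the performance difference
lemma~\cite{kakade}.

The value lost by repeating actions has since been studied under other
assumptions. Metelli et al.~\cite{metelli} develop the $\gamma^k$-contracting
Bellman operators of the aggregate problem and bound the loss under Lipschitz
conditions. Kalyanakrishnan et al.~\cite{kalyan} bound it by a ``price of
inertia,'' using a comparison policy and two inductions. Both bounds measure the
distance from $\Qk$ to $Q^\ast$ itself, so they do not show that advantages grow.

The form of our approximation has a long history. Baird~\cite{baird} and Tallec
et al.~\cite{tallec} write the Q-function for a small time step as a value plus
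the step length times a rescaled advantage. The advantage learning operator
analyzed by Bellemare et al.~\cite{bellemare} has limit $V^\ast-A/(1-\alpha)$; see
Kozuno et al.~\cite[Thm.~1]{kozuno}. Lemma~\ref{lem:main} thus says that
aggregation approximates advantage learning with $\alpha=1-1/S_k$. Bounding the
error of a candidate value function by its Bellman residual is
classical~\cite{denardo,williams}. Our contribution is to apply that method to
this candidate. The argument for switching costs is an instance of amortized
accounting~\cite{tarjan}.

\section{Concluding Remarks}

In a smooth environment, aggregation preserves values and multiplies advantages
by $S_k$, up to a uniform error. Proving both assertions in one estimate is what
shortens the argument. The proof of Lemma~\ref{lem:main} uses~\eqref{eq:drift}
only in expectation, and only for the repeated action. Theorems~\ref{thm:regret}
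and~\ref{thm:main} therefore hold whenever
$|\E[A(\fb',a)\mid\fb,a]-A(\fb,a)|\le2L$ for all $\fb$ and $a$, a condition that
allows rare abrupt changes of state.

\appendix
\section{Proofs and Additional Material}

\subsection{Analysis of Action Aggregation}
\label{app:agg}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $e(\fb,a)=\Qk(\fb,a)-V^\ast(\fb)+S_kA(\fb,a)$ and $\eta=\sup|e|<\infty$.
The maximum of $V^\ast(\fb)-S_kA(\fb,a)$ over $a$ is $V^\ast(\fb)$, so
\begin{equation}
\label{eq:value}
|\Vk(\fb)-V^\ast(\fb)|\le\eta\quad\text{for all }\fb.
\end{equation}
Rewrite~\eqref{eq:bellman} as
\begin{equation}
\label{eq:reward}
R(\fb,a)=V^\ast(\fb)-\gamma\,\E[V^\ast(\fb')\mid\fb,a]-A(\fb,a)
\end{equation}
and substitute into~\eqref{eq:bellmank}. The $V^\ast$ terms telescope to
$V^\ast(\fb)-\gamma^k\,\E V^\ast(\fb_k)$, leaving
\[
e(\fb,a)=\E\Big[\sum_{i=0}^{k-1}\gamma^i\big(A(\fb,a)-A(\fb_i,a)\big)
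 +\gamma^k\big(\Vk(\fb_k)-V^\ast(\fb_k)\big)\Big].
\]
By~\eqref{eq:drift} and~\eqref{eq:value},
\[
\eta\le2L\sum_{i=0}^{k-1}i\gamma^i+\gamma^k\eta\le(k-1)LS_k+\gamma^k\eta,
\]
since the mean of $0,\dots,k-1$ under the nonincreasing weights $\gamma^i/S_k$ is
at most $(k-1)/2$. As $1-\gamma^k=(1-\gamma)S_k$, this gives
$\eta\le(k-1)L/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:regret} and~\ref{thm:main}]
Theorem~\ref{thm:regret} is~\eqref{eq:value}. Since $A(\fb,a^\ast)=0$,
\[
\Qk(\fb,a^\ast)-\Qk(\fb,a')=S_kA(\fb,a')+e(\fb,a^\ast)-e(\fb,a')\ge S_kA(\fb)-2\eta,
\]
which gives~\eqref{eq:new}. This implies~\eqref{eq:old}, because the middle term
subtracted there is $2L\sum_{i=0}^ki\gamma^i\ge0$.
\end{proof}

\subsection{Analysis of Switching Cost}
\label{app:switch}

Write $\lambda=2\kappa L$, $H=1/(1-\gamma)$ and $y_+=\max(y,0)$. We need two
consequences of~\eqref{eq:kappa}.

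\begin{lemma}
\label{lem:kappa}
We have $2T<\lambda S_{\kappa+1}$ and $T<\Phi$, where
$\Phi=\sum_{i\ge0}\gamma^i(\lambda-2iL)_+$.
\end{lemma}
\begin{proof}
Let $G(x)=xS_{x+1}-F(x)=(x-\gamma S_x)/(1-\gamma)$. For $x>0$ and $\gamma=e^{-2u}$,
\[
F(x)<G(x)\iff2\gamma S_x<x(1+\gamma^{x+1})\iff\sinh(xu)<x\sinh(u)\cosh((x+1)u).
\]
The last inequality follows from $\sinh(xu)<xu\cosh(xu)$ and $u\le\sinh u$. Hence
$2F(\kappa)<\kappa S_{\kappa+1}$, which is the first claim. Next, $G$ is convex,
and at nonnegative integers it agrees with $\sum_{i\ge0}\gamma^i(x-i)_+$, which is
linear between integers. Thus $T<2LG(\kappa)\le\Phi$.
\end{proof}

Summing~\eqref{eq:reward} along a trajectory shows that the penalized return of
any policy from $(\fb,p)$ is $V^\ast(\fb)$ minus the expectation of its \emph{loss}
\[
\sum_{t\ge0}\gamma^t\big(A(\fb_t,a_t)+T\,\mathbf 1[a_t\ne a_{t-1}]\big),
\qquad a_{-1}=p.
\]

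\begin{proof}[Proof of Theorem~\ref{thm:switchregret}]
Start with an action that maximizes $Q^\ast$. Keep the current action $a$ while
$A(\fb_t,a)\le\lambda$, and otherwise switch to a maximizer of
$Q^\ast(\fb_t,\cdot)$. This divides time into runs of a constant action. Say that
step $t$ \emph{saves} $\gamma^t(\lambda-A(\fb_t,a_t))\ge0$. The loss is
$\lambda H$, minus the savings, plus the discounted penalties.

A run of $a$ that begins at time $s$ has $A(\fb_{s+i},a)\le2iL$
by~\eqref{eq:drift}. It therefore contains every step $s+i$ with $2iL\le\lambda$,
and saves at least $\gamma^s\Phi$. Its penalty is at most $\gamma^sT$. By
Lemma~\ref{lem:kappa}, every trajectory has loss at most
$\lambda H-(\Phi-T)<\lambda H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switchamp}]
Let $n=\lfloor A(\fb)/(2L)\rfloor+1>\kappa(1+H)$. By smoothness, $a^\ast$ maximizes
$Q^\ast$ at times $0,\dots,n-1$, so the first run of the policy above saves at
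least $\lambda S_n$. Later runs cover their own penalties, so its loss is at most
$T+\lambda H-\lambda S_n$.

A policy that starts with $a'$ loses at least $A(\fb)$ at time $0$. At time $1$ it
either switches or repeats $a'$, so by~\eqref{eq:drift} it loses at least a further
$\gamma m$, where $m=\min\{T,(A(\fb)-2L)_+\}$. Since $A(\fb)\ge\lambda+\lambda H$,
\[
Q_T(\fb,p,a^\ast)-Q_T(\fb,p,a')\ge\lambda+\lambda S_n+\gamma m-T.
\]
It remains to check that $\lambda+\lambda S_n+\gamma m\ge3T$. We use
$2T<\lambda S_{\kappa+1}<\lambda H$.

If $\kappa\ge1$, then $A(\fb)-2L\ge\lambda H\ge T$, so $m=T$. Also
$n>2\kappa\ge\kappa+1$. The three terms are therefore at least $(1-\gamma)T$, $2T$
and $\gamma T$.

If $\kappa<1$, then $S_n\ge S_{3\kappa}\ge(1+\gamma+\gamma^2)S_\kappa$ when
$\gamma\ge\frac12$, and $S_n\ge S_{2\kappa}\ge(1+\gamma)S_\kappa$ when
$\gamma<\frac12$. Either way $S_n\ge3\gamma S_\kappa$. Averaging this with
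$S_n\ge1$ gives $1+S_n\ge\frac32(1+\gamma S_\kappa)=\frac32S_{\kappa+1}$, so
$\lambda+\lambda S_n\ge3T$.
\end{proof}

\subsection{The Smoothness Assumption}
\label{app:smooth}

It is not enough to constrain the Q-value of the executed action. Take
$0<\gamma<1$, states $x,y$ and actions $a,a'$. At $x$, action $a$ leads to $y$ and
action $a'$ stays at $x$. State $y$ is absorbing. All rewards are zero except
$R(y,a')=1$. Then
\[
Q^\ast(x,a)=Q^\ast(y,a)=\frac{\gamma}{1-\gamma},\qquad
Q^\ast(x,a')=\frac{\gamma^2}{1-\gamma},\qquad A(x)=\gamma.
\]
No transition changes the Q-value of the action that caused it, so the weaker
condition holds with $L=0$. The bound~\eqref{eq:old} would then give an aggregate
advantage of at least $\gamma S_k$ at $x$. However, for $k\ge2$,
\[
\Qk(x,a)-\Qk(x,a')=\frac{\gamma^k-\gamma^{2k}}{1-\gamma}=\gamma^kS_k<\gamma S_k .
\]

\end{document}
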